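\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}^{\mathrm{d}}_T}
\newcommand{\Fit}{\mathrm{Fit}^{\mathrm{d}}_T}

\begin{document}

\title{A Decoupled Approach to the Dynamic Regret and Fit\\ of the Modified Online Saddle-Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Ling, and Giannakis bounded the dynamic regret and the dynamic fit of their modified online saddle-point (MOSP) method under adversarial losses and adversarial long-term constraints. Their analysis first bounds the dual iterates by contradiction, and then derives both guarantees from that bound. This paper gives a simpler proof, in which the regret analysis needs \emph{no dual bound}. Moving the comparator slightly toward a Slater point cancels the term that couples the multiplier with the change of the constraints, and what remains is the usual calculation for online gradient descent. The dual bound is then needed only for the fit, and it follows by completing a square. Both theorems are recovered for the same algorithm and for all stepsizes, with no added assumption and no larger constants. The regret bound also improves, since the constraint variations now enter through their squares.
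\end{abstract}

\section{Introduction}

Online convex optimization (OCO) models a learner who must commit to a decision before seeing its cost. When the environment drifts, a natural benchmark is the sequence of per-slot minimizers, and the excess cost over that sequence is the \emph{dynamic regret}. For online gradient descent, a short telescoping argument bounds this regret in terms of the distance traveled by the benchmark \cite{zinkevich2003}.

Constraints that need to hold only in aggregate were treated by primal-dual methods in \cite{mahdavi2012,yu2020}. Chen, Ling, and Giannakis \cite{chen2017} allowed such constraints to change adversarially and to be disclosed after each decision. The main result of \cite{chen2017} is a pair of theorems on the modified online saddle-point (MOSP) method. The first bounds the multipliers and the accumulated violation, called the \emph{dynamic fit}. The second bounds the dynamic regret.

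The difficulty in analyzing MOSP is a one-slot mismatch. Each decision is computed from the old constraint, whereas the multiplier is updated with the new one. This leaves an error equal to the multiplier times the change of the constraint. In \cite{chen2017}, the error is controlled by a uniform bound on the multipliers. Following \cite{yu2020}, that bound is proved by examining the first slot at which it fails, and combining a negative drift with a bound on the dual increments. Such threshold arguments are familiar from dual subgradient methods \cite{nedic2009} and remain in use \cite{chiefari2026}.

Several later works change the recursion instead \cite{neely2017,yi2020,liu2021,yu2026}, and thereby dispense with the constraint variation, with Slater's condition, or with both. They assume bounded constraint subgradients, which \cite{chen2017} does not, and their guarantees concern other algorithms. We know of no proof of the MOSP theorems simpler than the original one. The analysis closest to ours is that of Neely and Yu \cite{neely2017}, who evaluate a single per-slot inequality both at the benchmark and at a Slater point. Their dual update is built so that no mismatch arises; see Table~\ref{tab:comp}.

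\begin{table}[t]
\centering
\caption{Ingredients of the closest analyses}\label{tab:comp}
\begin{tabular}{c|c|c|c|c}
\hline
Reference & Benchmark & One-slot mismatch & Regret needs a dual bound & Proof of the dual bound\\ \hline
\cite{chen2017} & Dynamic & Yes & Yes & Contradiction at the first failure\\
\cite{neely2017} & Static & No & No & Contradiction over a window of slots\\
This work & Dynamic & Yes & No & Completing a square\\ \hline
\end{tabular}
\end{table}

Against this background, the present paper leaves MOSP unchanged and absorbs the mismatch into the comparator. Its contributions are the following.
\begin{enumerate}
\item[c1)] The regret theorem is proved without the dual bound. We compare with a point whose constraint slack covers the next change of the constraint, and pay only the squared distance from that point to the per-slot minimizer.
\item[c2)] The dual bound is reduced to the inequality $q^2+(L-q)^2\le L^2$ for $0\le q\le L$. No case distinction, contradiction, or estimate of the dual increments is involved.
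\item[c3)] The resulting bounds imply those of \cite{chen2017}, constants included. As a by-product, the fit under the stepsizes $T^{-1/3}$ of \cite{chen2017} improves from $\cO(T^{2/3})$ to $\cO(T^{1/3})$.
\end{enumerate}

\emph{Outline}. Section~II recalls the model. Section~III states the guarantees and compares them with \cite{chen2017}. Section~IV interprets them for networks, and Section~V closes the paper. The whole proof of the two theorems consists of Lemma~\ref{lem} and parts A and B of the Appendix, and it relies on no outside result.

\emph{Notation}. The Euclidean norm is $\|\cdot\|$, transposition is $(\cdot)^\top$, and $\mathbf 1$ is the all-ones vector. Vector inequalities and the positive part $[\,\cdot\,]^+$ act on each entry.

\section{OCO with Long-Term Time-Varying Constraints}

This section fixes the setting, which is that of \cite{chen2017}.

\subsection{Problem formulation}

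In slot $t=1,2,\ldots$, the learner picks $\bx_t$ from a closed convex set $\cX\subseteq\mathbb R^I$. Only afterwards does it see the loss $f_t:\mathbb R^I\to\mathbb R$ and the constraint function $\bg_t:\mathbb R^I\to\mathbb R^N$. Over a horizon $T$, it seeks a small total loss subject to $\sum_{t=1}^T\bg_t(\bx_t)\le\mathbf 0$.

\subsection{Performance and feasibility metrics}

Let $\bx_t^*$ minimize $f_t$ over $\{\bx\in\cX:\bg_t(\bx)\le\mathbf 0\}$. The dynamic regret and the dynamic fit are
\begin{equation}
\Reg:=\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bx_t^*)\big),\qquad
\Fit:=\bigg\|\bigg[\sum_{t=1}^T\bg_t(\bx_t)\bigg]^+\bigg\|.
\end{equation}
The movement of the minimizers and of the constraints is measured by
\begin{equation}\label{eq.var}
P_T:=\sum_{t=1}^T\|\bx_t^*-\bx_{t-1}^*\|,\qquad
v_t:=\max_{\bx\in\cX}\big\|[\bg_{t+1}(\bx)-\bg_t(\bx)]^+\big\|,\qquad
\bar v:=\sup_t v_t
\end{equation}
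where $\bx_0^*:=\bx_1^*$; any other choice of $\bx_0^*$ only increases $P_T$. In \cite{chen2017}, these three quantities are written $V(\{\bx_t^*\}_{t=1}^T)$, $V(\bg_t)$, and $\bar V(\bg)$.

\section{The MOSP Method Revisited}

We now recall the recursion and state its guarantees.

\subsection{Algorithm description}

Fix stepsizes $\alpha,\mu>0$, any $\bx_1\in\cX$, and $\bl_1=\mathbf 0$. With $\by_t:=\bx_t-\alpha\nabla f_t(\bx_t)$, where $\nabla f_t$ may be a subgradient, MOSP performs
\begin{align}
\bl_{t+1}&=[\bl_t+\mu\bg_t(\bx_t)]^+\label{eq.dual}\\
\bx_{t+1}&=\arg\min_{\bx\in\cX}\ \bl_{t+1}^\top\bg_t(\bx)+\frac{\|\bx-\by_t\|^2}{2\alpha}.\label{eq.primal}
\end{align}
Up to a constant, the last term equals $\nabla f_t(\bx_t)^\top(\bx-\bx_t)+\|\bx-\bx_t\|^2/(2\alpha)$, which is the form used in \cite{chen2017}.

\subsection{Performance analysis}

The following conditions are imposed for all $t$.

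\begin{assumption}\label{as1}
The loss $f_t$ and each entry of $\bg_t$ are convex.
\end{assumption}
\begin{assumption}\label{as2}
On $\cX$, one has $\|\nabla f_t\|\le G$ and $\|\bg_t\|\le M$.
\end{assumption}
\begin{assumption}\label{as3}
The diameter of $\cX$ is at most $R$.
\end{assumption}
\begin{assumption}\label{as4}
Some $\tilde\bx_t\in\cX$ satisfies $\bg_t(\tilde\bx_t)\le-\epsilon\mathbf 1$, where $\epsilon>0$ does not depend on $t$.
\end{assumption}

These are the assumptions of \cite{chen2017}, except that the Slater point may vary with $t$. Both theorems of \cite{chen2017} are expressed through the constant
\begin{equation}\label{eq.Lambda}
\Lambda:=\mu M+\frac{2GR+R^2/(2\alpha)+\mu M^2/2}{\delta},\qquad \delta:=\epsilon-\bar v
\end{equation}
which is denoted there by $\|\bar\bl\|$ and is defined under the hypothesis $\delta>0$. We start with the fit.

\begin{theorem}\label{thm1}
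If Assumptions \ref{as1}--\ref{as4} hold and $\delta>0$, then for all $t$ and $T$
\begin{equation}\label{eq.L}
\|\bl_t\|\le L:=\frac{\mu\delta}{2}+\frac{GR+R^2/(4\alpha)+\mu M^2/2}{\delta}
\qquad\text{and}\qquad
\Fit\le\frac{\|\bl_{T+1}\|}{\mu}\le\frac{L}{\mu}.
\end{equation}
\end{theorem}
\begin{proof}
See part A of the Appendix.
\end{proof}

Since $\delta\le\epsilon\le\|\bg_t(\tilde\bx_t)\|\le M$, a termwise comparison gives $L\le\Lambda$. Replacing $L$ by $\Lambda$ in \eqref{eq.L} yields exactly \cite[Theorem~1]{chen2017}.

The regret is treated next, independently of Theorem~\ref{thm1}.

\begin{theorem}\label{thm2}
If Assumptions \ref{as1}--\ref{as4} hold and $\delta\ge0$, then for all $T$
\begin{equation}\label{eq.reg}
\Reg\le\frac{RP_T}{\alpha}+\frac{R^2}{2\alpha\epsilon^2}\sum_{t=1}^Tv_t^2+\frac{R^2}{2\alpha}+\frac{\alpha G^2T}{2}+\frac{\mu M^2(T+1)}{2}.
\end{equation}
\end{theorem}
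\begin{proof}
See part B of the Appendix.
\end{proof}

The bound of \cite[Theorem~2]{chen2017} is \eqref{eq.reg} with the second term replaced by $\Lambda\sum_{t=1}^Tv_t$. It follows from \eqref{eq.reg}, because $v_t\le\epsilon$ and $0<\delta\le\epsilon$ give
\begin{equation}
\frac{R^2v_t^2}{2\alpha\epsilon^2}\le\frac{R^2}{2\alpha\delta}\,v_t\le\Lambda v_t.
\end{equation}
Unlike $\Lambda$, the right side of \eqref{eq.reg} stays finite as $\bar v$ approaches $\epsilon$.

Growth rates are obtained by regarding $G$, $M$, $R$, $\epsilon$, and $\delta$ as constants.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm1}, the stepsizes $\alpha=\mu=T^{-\kappa}$ with $0<\kappa\le1/2$ give
\begin{equation}
\Fit=\cO(T^{2\kappa}),\qquad
\Reg=\cO\bigg(T^{\kappa}\Big(P_T+\sum_{t=1}^Tv_t\Big)+T^{1-\kappa}\bigg).
\end{equation}
\end{corollary}
\begin{proof}
Substitute the stepsizes in \eqref{eq.L} and \eqref{eq.reg}, and use $v_t^2\le\epsilon v_t$.
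\end{proof}

For $\kappa=1/3$, the fit is $\cO(T^{2/3})$, and the regret is sub-linear whenever $P_T+\sum_tv_t=o(T^{2/3})$. If $P_T+\sum_tv_t=\cO(T^\beta)$ with $0\le\beta<1$, then $\kappa=(1-\beta)/2$ gives fit $\cO(T^{1-\beta})$ and regret $\cO(T^{(1+\beta)/2})$. These are the rates of \cite[Corollaries 1 and 2]{chen2017}.

\begin{remark}
The tools used below are classical. The squared dual drift is used as in \cite{yu2020,chen2017}, the reuse of one inequality at two points follows \cite{neely2017}, and the final telescoping is Zinkevich's \cite{zinkevich2003}. Inequality \eqref{eq.four} is a form of Euler's quadrilateral inequality. Tightened constraints are a known way to design algorithms that avoid violations \cite{mahdavi2012,hutchinson2025}, including when the constraints change slowly \cite{hamoud2025}. Here the tightening occurs only in the proof, slot by slot. To our knowledge, its use to remove the dual bound from the regret analysis of MOSP is new, as is \eqref{eq.reg}.
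\end{remark}

\subsection{Beyond the original fit bound}

When one Slater point serves all slots, as assumed in \cite{chen2017}, the term of order $1/\alpha$ in \eqref{eq.L} can be avoided. This refinement plays no role in the results above.

\begin{proposition}\label{prop}
If $\tilde\bx_t=\tilde\bx$ for all $t$, then Theorem~\ref{thm1} also holds with $L$ replaced by
\begin{equation}
L':=\frac{\mu\delta}{2}+\frac{GR+\mu M^2/2}{\delta}+R\sqrt{\frac{\mu}{\alpha}}.
\end{equation}
\end{proposition}
\begin{proof}
See part C of the Appendix.
\end{proof}

With the stepsizes of Corollary~\ref{cor}, the multipliers are then $\cO(1)$ and the fit is $\cO(T^\kappa)$. The idea of retaining the distance to the Slater point is due to Neely and Yu \cite{neely2017}. They reach a dual bound of the same order for their own recursion by summing over a window of slots.

\section{Application to Network Resource Allocation}

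In the cloud network of \cite{chen2017}, the vector $\bx_t$ lists the link flows and service rates, and $\bg_t(\bx)=\mathbf A\bx+\mathbf b_t$ with incidence matrix $\mathbf A$ and arrivals $\mathbf b_t$. Queues that start empty and evolve as $\mathbf q_{t+1}=[\mathbf q_t+\mathbf A\bx_t+\mathbf b_t]^+$ satisfy $\mathbf q_t=\bl_t/\mu$. Theorem~\ref{thm1} and Proposition~\ref{prop} thus bound the backlog in every slot.

Here $v_t=\|[\mathbf b_{t+1}-\mathbf b_t]^+\|$, so the comparator behind Theorem~\ref{thm2} is an allocation that over-provisions enough to cover the next rise in demand. A rise of norm $D$ spread evenly over $m$ slots adds $D^2/m$ to $\sum_tv_t^2$, whereas it adds $D$ to $\sum_tv_t$. In both bounds, any resulting movement of the optimal allocation is charged separately through $P_T$.

\section{Concluding Remarks}

The regret and the fit of MOSP follow independently from one per-slot inequality. At a Slater point, it shows that the multipliers never leave a ball. At a suitable point between the per-slot minimizer and the Slater point, it reduces the regret to that of online gradient descent, plus a telescoping dual drift and a quadratic error. This also explains the role of the condition $\bar v\le\epsilon$ for the regret: it ensures that the segment between those two points contains a comparator with enough slack.

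\appendix

All proofs start from the next inequality for the scaled drift $\Delta_t:=(\|\bl_{t+2}\|^2-\|\bl_{t+1}\|^2)/(2\mu)$. Note also that $\|\bl_2\|\le\mu M$, because $\bl_1=\mathbf 0$.

\begin{lemma}\label{lem}
For every $t\ge1$ and $\bu\in\cX$,
\begin{equation}\label{eq.key}
\Delta_t\le\bl_{t+1}^\top\big(\bg_t(\bu)+v_t\mathbf 1\big)+\frac1\alpha(\bx_{t+1}-\by_t)^\top(\bu-\bx_{t+1})+\frac{\mu M^2}{2}.
\end{equation}
\end{lemma}
\begin{proof}
Expand $\|\bl_{t+2}\|^2\le\|\bl_{t+1}+\mu\bg_{t+1}(\bx_{t+1})\|^2$. As $\bl_{t+1}\ge\mathbf 0$ and $\bg_{t+1}\le\bg_t+v_t\mathbf 1$ on $\cX$, this gives
\[
\Delta_t\le\bl_{t+1}^\top\big(\bg_t(\bx_{t+1})+v_t\mathbf 1\big)+\frac{\mu M^2}{2}.
\]
At its minimizer $\bx_{t+1}$, the objective in \eqref{eq.primal} has a nonnegative one-sided derivative in the direction $\bu-\bx_{t+1}$. By convexity of $\bl_{t+1}^\top\bg_t$, it follows that
\[
0\le\bl_{t+1}^\top\big(\bg_t(\bu)-\bg_t(\bx_{t+1})\big)+\frac1\alpha(\bx_{t+1}-\by_t)^\top(\bu-\bx_{t+1}).
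\]
The sum of the two displays is \eqref{eq.key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Take $\bu=\tilde\bx_t$ in \eqref{eq.key}, and write $q:=\|\bl_{t+1}\|$. The first term is at most $-\delta\,\bl_{t+1}^\top\mathbf 1\le-\delta q$. By $4\mathbf a^\top\mathbf b\le\|\mathbf a+\mathbf b\|^2$, the second term satisfies
\begin{equation}\label{eq.second}
\nabla f_t(\bx_t)^\top(\bu-\bx_{t+1})+\frac1\alpha(\bx_{t+1}-\bx_t)^\top(\bu-\bx_{t+1})\le GR+\frac{R^2}{4\alpha}.
\end{equation}
The definition of $L$ now gives $\Delta_t\le\delta(L-q)-\mu\delta^2/2$. Completing the square,
\begin{equation}\label{eq.ball}
\|\bl_{t+2}\|^2\le q^2+2\mu\delta(L-q)-\mu^2\delta^2\le q^2+(L-q)^2 .
\end{equation}
The right side is at most $L^2$ when $0\le q\le L$. Since $\|\bl_2\|\le\mu M\le\mu\delta/2+\mu M^2/(2\delta)\le L$, induction yields $\|\bl_t\|\le L$ for all $t$.

By \eqref{eq.dual}, $\mu\bg_t(\bx_t)\le\bl_{t+1}-\bl_t$. Summing gives $\mu\sum_{t=1}^T\bg_t(\bx_t)\le\bl_{T+1}$, and hence $\mu\,\Fit\le\|\bl_{T+1}\|$.\qed

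\subsection{Proof of Theorem \ref{thm2}}

Take $\bu=\bx_t^*+(v_t/\epsilon)(\tilde\bx_t-\bx_t^*)$, which lies in $\cX$ because $v_t\le\epsilon$. Convexity gives $\bg_t(\bu)\le-v_t\mathbf 1$, so the first term of \eqref{eq.key} is nonpositive, however large the multiplier may be. For the second term, use
\begin{equation}\label{eq.four}
2(\bx_{t+1}-\by_t)^\top(\bu-\bx_{t+1})\le\|\bx_t^*-\by_t\|^2-\|\bx_t^*-\bx_{t+1}\|^2+\|\bu-\bx_t^*\|^2
\end{equation}
in which the right side exceeds the left by $\|(\bx_{t+1}-\by_t)-(\bu-\bx_t^*)\|^2$. Here $\|\bu-\bx_t^*\|\le Rv_t/\epsilon$.

What remains is the calculation for online gradient descent. Put $d_t:=\|\bx_{t-1}^*-\bx_t\|^2$. Convexity of $f_t$, and then the diameter bound, give
\begin{align*}
\|\bx_t^*-\by_t\|^2+2\alpha\big(f_t(\bx_t)-f_t(\bx_t^*)\big)
&\le\|\bx_t^*-\bx_t\|^2+\alpha^2G^2\\
&\le d_t+2R\|\bx_t^*-\bx_{t-1}^*\|+\alpha^2G^2 .
\end{align*}
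Inserting these estimates in \eqref{eq.key}, we obtain
\[
f_t(\bx_t)-f_t(\bx_t^*)\le\frac{d_t-d_{t+1}}{2\alpha}-\Delta_t+\frac{R\|\bx_t^*-\bx_{t-1}^*\|}{\alpha}+\frac{R^2v_t^2}{2\alpha\epsilon^2}+\frac{\alpha G^2+\mu M^2}{2}.
\]
Sum over $t=1,\ldots,T$. The first two terms telescope to at most $d_1/(2\alpha)+\|\bl_2\|^2/(2\mu)\le R^2/(2\alpha)+\mu M^2/2$, which proves \eqref{eq.reg}.\qed

\subsection{Proof of Proposition \ref{prop}}

Let $\rho:=R\sqrt{\mu/\alpha}$ and $r_t:=\big(\|\bl_{t+1}\|^2+(\mu/\alpha)\|\tilde\bx-\bx_t\|^2\big)^{1/2}$, so that $r_t-\rho\le\|\bl_{t+1}\|\le r_t$. Proceed as in part A, but in \eqref{eq.second} use
\[
2(\bx_{t+1}-\bx_t)^\top(\tilde\bx-\bx_{t+1})\le\|\tilde\bx-\bx_t\|^2-\|\tilde\bx-\bx_{t+1}\|^2 .
\]
Multiplying \eqref{eq.key} by $2\mu$ then gives
\[
r_{t+1}^2\le r_t^2-2\mu\delta(r_t-\rho)+2\mu GR+\mu^2M^2
=r_t^2+2\mu\delta(L'-r_t)-\mu^2\delta^2\le r_t^2+(L'-r_t)^2 .
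\]
Since $r_1\le\mu M+\rho\le L'$, induction yields $\|\bl_{t+1}\|\le r_t\le L'$ for all $t$. The bound on the fit follows as in part A.\qed

\end{document}
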